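# Insertion Instead of Doubling: A Short Proof of the Parameterized 3-Approximation for ATSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behrendt, Casel, Friedrich, Lagodzinski, Löser and Wilhelm showed that metric ATSP on $n$ vertices can be 3-approximated in time $\mathcal O(2^kk^2+n^2)$, given a minimum spanning arborescence in which $k$ edges are cheaper than their reverses. We give a shorter proof: find an optimal tour of the root and the heads of these $k$ edges, then insert every other vertex directly after its parent. The analysis rests on one two-sided inequality and needs no contractions, Eulerian trails or merging of subtours. With constant-time access to the costs, the runtime becomes $\mathcal O(2^kk^2+n)$. We also show that the simplification loses nothing in worst-case ratio: on a family of instances with $k=n/2$, both the original algorithm and ours approach ratio 3.

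## 1 Introduction

The metric traveling salesman problem asks for a cheapest tour through $n$ cities whose distances obey the triangle inequality. With symmetric distances (TSP), a minimum spanning tree leads directly to a 2-approximation. Without symmetry (ATSP), the known polynomial-time algorithms with constant ratio are far more involved. Behrendt et al. [1] connected the two cases by a 3-approximation whose runtime is exponential only in a measure of asymmetry. This paper gives a simpler proof of that theorem.

### 1.1 Motivation

Call an edge *one-way* if it is cheaper than its reverse. The main result of [1], Theorem 4.2 there, states that a 3-approximation for metric ATSP can be found in time $\mathcal O(2^kk^2+n^2)$ from a minimum spanning arborescence with $k$ one-way edges.

Its proof cuts the arborescence into $k+1$ trees and contracts them. The resulting minor need not be metric, and a separate lemma bounds its optimum. An optimal tour of the minor prescribes an entry and an exit for each tree. Each tree is then partially doubled, traversed by an Eulerian trail and shortcut to a path with the prescribed ends.

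The simplest earlier proof we know of is implicit in the same paper, in its lossy kernelization [1, Theorem 4.4]. It replaces the minor by one representative vertex per tree. It still builds a subtour for each tree by doubling, Eulerian traversal and shortcutting, and then merges these subtours into the tour of the representatives. We show that this whole second phase can be replaced by one local operation.

### 1.2 Related Work

The first constant-factor approximation for metric ATSP is due to Svensson, Tarnawski and Végh [7]. Recent preprints by Vygen [8] and by Hajiaghayi and Yun [4] bring the polynomial-time ratio below 14.7 and 12.27, respectively. These results do not subsume the parameterized ratio of 3.

Our proof combines known ideas. Solving an induced subgraph on $k+1$ representatives, and charging the other vertices to the arborescence, comes from [1, Theorem 4.4]. Charging an insertion to twice a tree edge is the classical analysis of nearest insertion and nearest addition for symmetric TSP by Rosenkrantz, Stearns and Lewis [6]; see also [9, Section 2.4]. As in [1], the small instance is solved by the dynamic program of Bellman [2] and Held and Karp [5].

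Regarding lower bounds, Deineko and Tiskin [3] showed that the ratio 2 of symmetric tree doubling is tight even with the best shortcuts. Our tight example borrows their idea of two trees joined at their roots, with cheap edges running between the trees.

### 1.3 Our Results

Section 3 proves the theorem of [1] under the same assumptions. We take as representatives the root and the heads of the one-way edges. Every other vertex can then be inserted after its parent. The algorithm holds a single cycle throughout and never visits a vertex twice, so the proof needs neither the decomposition into trees nor Euler's theorem. Given constant-time access to the costs, the term $n^2$ in the runtime drops to $n$.

The remaining results are not needed for this proof. Section 4 recovers the lossy kernelization and the quality–runtime trade-off that [1] gives for this parameter. Appendix B shows that the generalized tree doubling algorithm of [1] has worst-case ratio 3 when $k$ is unrestricted. This refutes the conjecture in [1, Section 4] that its ratio is 2.

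## 2 Preliminaries

A metric ATSP instance is a complete directed graph $G=(V,E,c)$ on $n$ vertices with non-negative costs such that $c(u,w)\le c(u,v)+c(v,w)$. We set $c(v,v)=0$, so this inequality also holds when vertices coincide. A *cycle* is a cyclic sequence of one or more distinct vertices, and a *tour* is a cycle through all vertices. We write $c^*(G)$ for the cost of an optimal tour and $G[R]$ for the subgraph induced by $R\subseteq V$.

In a *spanning arborescence* $A$ with root $r$, every vertex is reachable from $r$, no edge enters $r$, and each $v\neq r$ has exactly one incoming edge $(p(v),v)$. We call $p(v)$ the *parent* of $v$. We call $A$ a *minimum spanning arborescence* (MSA) if its cost $c(A)$ is minimum among those with root $r$. This includes arborescences that are minimum over all roots. An edge $(u,v)$ is *one-way* if $c(u,v)<c(v,u)$.

Looking up, adding and comparing costs take constant time. An optimal tour on $k+1$ vertices can then be found in time $\mathcal O(2^kk^2)$ for $k\ge1$ [2, 5]. Appendix A recalls the recurrence.

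*Inserting* a new vertex $v$ *after* a vertex $u$ of a cycle means placing it between $u$ and the successor $w$ of $u$. The change in cost satisfies

$$
0\;\le\;c(u,v)+c(v,w)-c(u,w)\;\le\;c(u,v)+c(v,u). \tag{1}
$$

The left bound is the triangle inequality for $u,v,w$, and the right bound is the triangle inequality for $v,u,w$.

## 3 Parent Insertion Algorithm

By (1), inserting a vertex after its parent costs at most a round trip between the two. This is at most twice the cost of their arborescence edge, unless that edge is one-way. We therefore start from a cycle that already contains the root and all the exceptions.

> **Algorithm 1: Parent insertion**
>
> *Input:* a metric ATSP instance $G$ and an MSA $A$ with root $r$.
>
> 1. $R\gets\{r\}\cup\{v\ne r\mid (p(v),v)\text{ is one-way}\}$.
> 2. $\tau\gets$ an optimal tour of $G[R]$.
> 3. For each $v\in V\setminus R$, in breadth-first order of $A$, insert $v$ into $\tau$ after $p(v)$.
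> 4. Return $\tau$.

**Theorem 3.1.** *Given a metric ATSP instance and an MSA with $k$ one-way edges, Algorithm 1 computes a 3-approximation in time $\mathcal O(2^kk^2+n)$.*

*Proof.* When line 3 reaches $v$, its parent belongs to $R$ or was inserted earlier. So every insertion is possible, and the output $\tau$ is a tour of $G$.

For $v\notin R$ we have $c(v,p(v))\le c(p(v),v)$. By the right bound in (1), inserting $v$ adds at most $2c(p(v),v)$. Summing over $v$ gives

$$
c(\tau)\le c^*(G[R])+2c(A).
$$

Now take an optimal tour of $G$. Deleting a vertex undoes an insertion, so by the left bound in (1) it does not raise the cost. Deleting all vertices outside $R$ shows $c^*(G[R])\le c^*(G)$. Deleting instead the edge that enters $r$ leaves a spanning arborescence with root $r$, so $c(A)\le c^*(G)$. Hence $c(\tau)\le3c^*(G)$.

Since $|R|=k+1$, line 2 takes time $\mathcal O(2^kk^2)$, or constant time if $k=0$. With $\tau$ stored as an array of successors, the other lines take time $\mathcal O(n)$. ∎

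If the whole cost matrix has to be read first, the total is the $\mathcal O(2^kk^2+n^2)$ of [1].

One might expect the optimized entries and exits of the original algorithm to give a better ratio than Algorithm 1. In the worst case they do not. The following is proved in Appendix B.

**Proposition 3.2.** *For every $m\ge2$ there is a metric ATSP instance with $4m$ vertices and optimum at most $2m+2$, together with an MSA with $2m$ one-way edges, on which both Algorithm 1 and the generalized tree doubling algorithm of [1] return tours of cost at least $6m-9$. This holds for every choice of tie-breaking, Eulerian trails and shortcuts.*

## 4 Trading Quality for Speed

The proof of Theorem 3.1 tolerates an approximate starting tour as well as mild asymmetry. For $\beta\ge1$, call $(u,v)$ *$\beta$-one-way* if $\beta\,c(u,v)<c(v,u)$. Let $k_\beta$ be the number of such edges in $A$, and let $R_\beta$ consist of their heads and the root.

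**Corollary 4.1.** *Given a metric ATSP instance $G$, an MSA $A$ and $\beta\ge1$, any $\gamma$-approximate tour of $G[R_\beta]$ can be extended in time $\mathcal O(n)$ to a $(\gamma+1+\beta)$-approximate tour of $G$.*

*Proof.* Run line 3 on the given tour, with $R_\beta$ in place of $R$. By (1), inserting $v$ adds at most $(1+\beta)c(p(v),v)$. As in Theorem 3.1, the total is at most

$$
\gamma c^*(G[R_\beta])+(1+\beta)c(A)\le(\gamma+1+\beta)c^*(G). \qquad ∎
$$

For $\beta=1$, the metric instance $G[R]$ on $k+1$ vertices is a kernel whose solutions lift with an additive loss of 2 in the ratio. This is [1, Theorem 4.4]. For $\gamma=1$, we obtain a $(2+\beta)$-approximation in time $\mathcal O(2^{k_\beta}k_\beta^2+n)$, which gives [1, Theorem 5.2].

## A The Dynamic Program

For completeness, we recall the algorithm of [2, 5]. Let $r\in R$ and $|R|=k+1\ge2$. For $v\in S\subseteq R\setminus\{r\}$, let $D(S,v)$ be the least cost of a path from $r$ to $v$ with vertex set $S\cup\{r\}$. Splitting off the last edge gives

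$$
D(\{v\},v)=c(r,v),\qquad D(S,v)=\min_{u\in S\setminus\{v\}}\big(D(S\setminus\{v\},u)+c(u,v)\big)\quad\text{for }|S|\ge2.
$$

An optimal tour of $G[R]$ costs $\min_{v\in R\setminus\{r\}}\big(D(R\setminus\{r\},v)+c(v,r)\big)$ and is recovered by following the minimizers. There are at most $2^kk$ entries, each computed in time $\mathcal O(k)$.

## B Tightness for Ratio 3

This appendix proves Proposition 3.2.

### B.1 The Instance

Let $X$ and $Y$ be disjoint sets of size $m$, called *sides*, and let $U=X\cup Y$. Let $d$ be the metric on $U$ in which distinct vertices have distance 1 if they lie on opposite sides and 2 otherwise. Add a set $U'$ containing one copy $v'$ of each $v\in U$, and write $\pi(v)=\pi(v')=v$. For distinct $a,b\in U\cup U'$, set

$$
c(a,b)=d(\pi(a),\pi(b))+\begin{cases}1/m&\text{if }a\in U',\\0&\text{if }a\in U.\end{cases}
$$

The triangle inequality holds because the added term is non-negative and depends only on the tail $a$. If $v_1,\dots,v_{2m}$ lists $U$ with alternating sides, then the tour $(v_1,v_1',\dots,v_{2m},v_{2m}')$ costs $2m+2$.

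Fix $x\in X$ and $y\in Y$. Let $A$ be the arborescence with root $x$ and edges

- $(x,v)$ for $v\in Y$,
- $(y,v)$ for $v\in X\setminus\{x\}$,
- $(v,v')$ for $v\in U$.

Its cost is $2m-1$. Any spanning arborescence must enter each of the $2m-1$ pairs $\{v,v'\}$ not containing its root by an edge of cost at least 1. So $A$ is minimum, even over all roots. Its one-way edges are exactly the $2m$ edges $(v,v')$.

### B.2 Cost of the Computed Tours

Let $L=U\setminus\{x,y\}$. We claim that each algorithm returns a path $\chi$ through $U$ followed by a path through $U'$, and that the vertices of $L$, read along $\chi$, change sides at most twice.

Algorithm 1 starts with a tour of $U'\cup\{x\}$. It inserts each vertex of $Y$ after $x$, and then each vertex of $X\setminus\{x\}$ after $y$. So $U$ appears consecutively, in the order $x$, part of $Y$, $y$, $X\setminus\{x\}$, the rest of $Y$. This is the claimed form.

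The algorithm of [1] deletes the one-way edges, which leaves a tree $T$ on $U$ and the isolated vertices of $U'$. It concatenates one spanning path per component. The path $\chi$ for $T$ is a subsequence of a walk in the undirected tree $T$ that uses each edge at most twice. The edge $\{x,y\}$ separates $L\cap X$ from $L\cap Y$ in $T$, so again there are at most two changes of side.

It remains to add up the costs. The path through $U'$ has $2m-1$ edges, each of cost at least 1. Deleting $x$ and $y$ from $\chi$ does not raise its cost and leaves a path with $2m-3$ edges. At most two of these cost 1, and the others cost 2. The tour therefore costs at least

$$
(2m-1)+2(2m-3)-2=6m-9.
$$

This proves Proposition 3.2. The resulting lower bound $(6m-9)/(2m+2)$ on the ratio tends to 3 as $m$ grows. ∎
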